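# The onset of preference inference with general additive value models: a sharp threshold for random alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** General additive value models are used to infer new preferences from holistic pair-wise statements. On some sets of alternatives they infer nothing beyond transitivity, whichever statements are given. We determine the probability of this event for $m$ random alternatives with $n$ independent, continuously distributed attributes. For all $m$ and $n$ it has an exact expression in terms of the cycles of $n$ random permutations. As $n\to\infty$, it falls from one to zero at an explicit point $m_n=n(\ln n+\ln\ln n+\gamma-1+o(1))$, along a Gaussian profile of width $\sqrt{n\ln n}$. In the same random model, with probability tending to one, additive value functions represent either all rankings or a vanishing share of them. Their capacity for two-class sorting is $2m_n$.

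*Keywords:* Multiple criteria analysis; Preference learning; Multi-attribute value theory; Robust ordinal regression; Random permutations

## 1. Introduction

A Decision Maker (DM) compares some pairs among $m$ alternatives evaluated on $n$ attributes, and an analyst wishes to deduce further comparisons. In Robust Ordinal Regression (Greco, Mousseau, & Słowiński, 2008), the analyst accepts $A\succsim B$ if it holds for every monotone additive value function that reproduces the DM's statements. Spliet and Tervonen (2014) characterized what follows from one statement, gave sufficient conditions for several, and questioned whether such analyses are useful on their own. Their work prompts a more basic question. Any transitive model allows statements to be chained. How many alternatives must there be before additivity can add even one conclusion to those obtained by chaining?

Three lines of earlier work are related. First, the share of rankings that additive models can represent has been estimated by simulation (Meyer & Pirlot, 2012; see also Kadziński, Ghaderi, Wąsikowski, & Agell, 2017). Second, if attributes are read as voters, the sets on which additivity adds nothing turn out to be the profiles at which all lotteries are ex-ante efficient. These have deterministic characterizations (Carroll, 2010; Echenique, Root, & Sandomirskiy, 2022), and Manea (2009) proved an asymptotic inefficiency result in the different setting of house allocation. Third, the closest quantitative result we know is the absorption formula for random bridges of Kabluchko, Vysotsky, and Zaporozhets (2017). Its general position assumption fails in our problem, so it gives only an upper bound on the probability that additivity adds nothing.

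In this paper, we answer the question for alternatives with independent, continuously distributed evaluations. We derive an exact formula for the probability, together with two-sided bounds (Section 2). We then find its threshold and limit profile as $n\to\infty$, and draw consequences for ranking, sorting and inference from few statements (Section 3). The threshold lies below the one suggested by the general position formula, by much more than the width of the transition. Section 4 discusses the results and their limits.

## 2. Analysis of inert sets of alternatives

Let $M$ be a set of $m$ alternatives, and let $A_i$ be the evaluation of $A\in M$ on attribute $i\in S=\{1,\dots,n\}$. No two alternatives are tied on any attribute. A *value function* has the form
$$u(A)=\sum_{i\in S}u_i(A_i)$$
with non-decreasing $u_i$. The value functions form a convex cone $\mathscr U\subseteq\mathbb R^M$ that contains the constants. Given a set $P$ of statements $X\succsim Y$, we *infer* $A\succsim B$ if $u(A)\ge u(B)$ for every $u\in\mathscr U$ satisfying $u(X)\ge u(Y)$ for all statements in $P$.

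**Definition 1.** An inference of $A\succsim B$ from $P$ is *proper* if $A\ne B$ and no chain of statements in $P$ leads from $A$ to $B$. The set $M$ is *inert* if no $P$ permits a proper inference.

The first lemma is a standard separation argument. It shows that the existence of proper inferences does not depend on the DM.

**Lemma 1.** *The following are equivalent:*

*(a) $M$ is inert;*

*(b) $\mathscr U=\mathbb R^M$;*

*(c) every strict ranking of $M$ is represented by a value function;*

*(d) there are strictly increasing $u_i$ with $\sum_iu_i(A_i)=0$ for all $A\in M$.*

*If they fail, then every weak order on $M$ contains a set of at most $m-2$ statements that permits a proper inference.*

**Proof.** Assume (d) and let $f\in\mathbb R^M$. For large $c$, the quantity $f(A)+cu_1(A_1)$ increases with $A_1$ on $M$. Adding $c\sum_{i>1}u_i(A_i)$ gives $f(A)$, so (b) holds. Conversely, under (b) we can write $-\sum_iA_i=\sum_iv_i(A_i)$ on $M$ with non-decreasing $v_i$. Then $u_i(x)=x+v_i(x)$ gives (d).

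Clearly (b) implies (c). To see that it implies (a), take $u=0$ on $A$ and on all alternatives reachable from $A$ by a chain in $P$, and $u=1$ elsewhere. This function satisfies $P$ and refutes $A\succsim B$ for every unreachable $B\ne A$.

If (b) fails, there is $\lambda\ne0$ with $\sum_A\lambda_Au(A)\ge0$ for all $u\in\mathscr U$. The constants give $\sum_A\lambda_A=0$. Hence the sets $M^+$ and $M^-$ on which $\lambda$ is positive and negative are non-empty, and
$$\max_{X\in M^+}u(X)\ge\min_{Y\in M^-}u(Y)\qquad\forall u\in\mathscr U.\tag{1}$$
No ranking that puts $M^-$ above $M^+$ is represented, so (c) fails. Given a weak order, let $A$ be a best element of $M^+$ and $B$ a worst element of $M^-$. Let $P$ consist of $A\succsim X$ for $X\in M^+\setminus\{A\}$ and $Y\succsim B$ for $Y\in M^-\setminus\{B\}$. By (1) we infer $A\succsim B$. Chains from $A$ stay in $M^+$, so the inference is proper and (a) fails. □

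By (d), subsets of inert sets are inert. Condition (d) also appears in Criterion 1 of Echenique et al. (2022).

From now on, the evaluations $A_i$ are independent, with continuous distributions that depend only on $i$. The attributes therefore order $M$ independently and uniformly at random. We write
$$p(m,n)=\Pr(M\text{ is inert}).$$
Spliet and Tervonen (2014) assume that all alternatives are Pareto-optimal. Here this fails with probability at most $m^22^{-n}$, so conditioning on it changes none of our limits when $m=o(2^{n/2})$.

We compute $p(m,n)$ through an auxiliary system of linear equations.

**Definition 2.** For a permutation $\pi$ of $M$, let $V(\pi)$ be the space of vectors in $\mathbb R^M$ that sum to zero on each cycle of $\pi$. For independent uniform permutations $\pi_1,\dots,\pi_n$, let
$$W_n=\bigcap_{i\le n}V(\pi_i),\qquad r(m,n)=\Pr(W_n=\{0\}).$$

We use the following classical theorem (Winder, 1966; Zaslavsky, 1975; see Stanley, 2007, Lectures 2 and 4). Take a finite ordered list of vectors in a Euclidean space. The set of points orthogonal to none of them has
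$$\sum_H(-1)^{|H|-\operatorname{rank}H}\tag{2}$$
connected components, where $H$ runs over all sublists. The same number counts the *no-broken-circuit* sublists: those $H$ for which no vector of the list lies in the span of the members of $H$ that come after it. Such sublists are linearly independent. If the list contains the zero vector, all three numbers are zero.

Counting chambers that meet a subspace is also the method of Kabluchko et al. (2017). The next lemma does this without general position.

**Lemma 2.** *Let $n\ge1$, and let $C$ be the random open cone of all $(x^1,\dots,x^n)\in(\mathbb R^M)^n$ in which each $x^i$ orders $M$ strictly as attribute $i$ does. Put $V=V(\pi_1)\times\dots\times V(\pi_n)$. For every fixed subspace $L\subseteq(\mathbb R^M)^n$,*
$$\Pr(C\cap L^\perp\ne\emptyset)=\mathbb E(-1)^{\dim(L\cap V)}\le\Pr(L\cap V=\{0\}).\tag{3}$$

**Proof.** Number the alternatives, and let $e_{iA}$ be the standard basis vectors. List the orthogonal projections onto $L^\perp$ of the vectors $e_{iA}-e_{iB}$, $A<B$, in the lexicographic order of $(i,A,B)$. The components counted by (2) in $L^\perp$ are the non-empty intersections of $L^\perp$ with the $(m!)^n$ possible cones $C$.

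A sublist $H$ is an $n$-tuple of graphs on $M$. Before projection it spans the space $V_H$ of tuples whose $i$th entry sums to zero on each component of the $i$th graph. A component with $b$ vertices contributes $b-1$ to $\dim V_H$. After projection,
$$\operatorname{rank}H=\dim V_H-\dim(L\cap V_H).\tag{4}$$
Group the terms of (2) by the partitions of $M$ into components. It is well known that the sum of $(-1)^{\#\text{edges}-(b-1)}$ over connected graphs on $b$ labelled vertices is $(b-1)!$. This is also the number of cyclic permutations of $b$ points. Hence (2) is the sum of $(-1)^{\dim(L\cap V)}$ over all $n$-tuples of permutations, which proves the equality.

Now let $H$ be a no-broken-circuit sublist. None of its graphs has edges $AX$ and $BX$ with $A<B<X$, because their vectors span the earlier vector of $AB$. So every vertex has at most one smaller neighbour. There are again $(b-1)!$ connected graphs with this property on $b$ given vertices. Moreover, $H$ is independent, so $L\cap V_H=\{0\}$ by (4). The number of such $H$ is thus at most the number of tuples of permutations with $L\cap V=\{0\}$. □

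**Theorem 1.** *For $m\ge2$ alternatives with $n\ge2$ independent continuous attributes,*
$$p(m,n)=\mathbb E(-1)^{\dim W_n}\qquad\text{and}\qquad r(m,n-1)\le p(m,n)\le r(m,n).\tag{5}$$

**Proof.** Take $L=\{(\lambda,\dots,\lambda):\lambda\in\mathbb R^M\}$. Then $L^\perp$ consists of the tuples with $\sum_ix^i=0$. By Lemma 1(d), $C$ meets $L^\perp$ exactly when $M$ is inert. Since $L\cap V$ is isomorphic to $W_n$, Lemma 2 gives the formula and the upper bound.

For the lower bound, condition on $\pi_1,\dots,\pi_{n-1}$ and apply Lemma 2 with one attribute and $L=W_{n-1}$. It shows that the conditional expectation of $(-1)^{\dim W_n}$ is a probability, and so is non-negative. It equals one when $W_{n-1}=\{0\}$. □

For example, if $m=3$, then $\dim W_n=1$ with probability $3(2^{-n}-3^{-n})$. Hence $p(3,n)=1-6\cdot2^{-n}+6\cdot3^{-n}$.

## 3. The threshold for random alternatives

Let $\gamma$ be Euler's constant and $\Phi$ the standard normal distribution function.

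**Definition 3.** For $n\ge12$, let $w_n>1$ solve $w-\ln w=\ln n+\gamma-2$, and put
$$t_n=nw_n,\qquad m_n=t_ne^{n/t_n},\qquad\sigma_n=\sqrt{n\ln n}.$$

Then $w_n=\ln n+\ln\ln n+\gamma-2+o(1)$ and $w_{n+1}-w_n=O(1/n)$. It follows that
$$m_n=n(\ln n+\ln\ln n+\gamma-1+o(1)),\qquad m_{n+1}-m_n=O(\ln n).\tag{6}$$

By Theorem 1 it suffices to estimate $r(m,n)$. We remove the unknowns that are trivially forced to be zero, compare the numbers of remaining equations and unknowns, and count solutions modulo two. This plan comes from the study of random XORSAT (Dubois & Mandler, 2002; Pittel & Sorkin, 2016).

Below, a *cycle* is a cycle of one of $\pi_1,\dots,\pi_n$, and cycles of different permutations are counted separately. The permutation *induced* by $\pi_i$ on $T\subseteq M$ sends each point of $T$ to the next point of $T$ on its cycle.

**Definition 4.** For $F\subseteq M$, a set $T\supseteq F$ is *$F$-closed* if every cycle that meets $T$ in exactly one point has that point in $F$. The set $F$ is $F$-closed, and so is any union of $F$-closed sets. Let $K_F$ be the largest $F$-closed set. The *core* is $K=K_\emptyset$, and $\tau=|K|$.

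The support of any vector in $W_n$ is $\emptyset$-closed, so it lies in $K$. Also $K\subseteq K_F$, because $K\cup F$ is $F$-closed. Let $D_{t,k}$ be the number of permutations of $t$ points with no fixed point outside a given set of $k$ points. In particular, $D_t=D_{t,0}=t!/e+O(1)$ counts derangements.

**Lemma 3.** *Let $F\subseteq T\subseteq M$, $|F|=k$ and $|T|=t\ge2$. Given $K=T$, the permutations induced on $T$ are independent uniform derangements. Moreover,*
$$\Pr(K_F=T)=(D_{t,k}/D_t)^n\Pr(K=T).\tag{7}$$

**Proof.** Let $\mathcal E_T$ be the event that every non-empty $U\subseteq M\setminus T$ is met in exactly one point by some cycle disjoint from $T$. Suppose that $T$ is $F$-closed. Then $T\cup U$ fails to be $F$-closed exactly when such a cycle exists for $U$. So $K_F=T$ if and only if $\mathcal E_T$ holds and the induced permutations have no fixed points outside $F$.

Let $\rho$ be a permutation that fixes $M\setminus T$ pointwise. Replacing $\pi_i$ by $\rho\circ\pi_i$ composes the induced permutation with $\rho$, and leaves the cycles disjoint from $T$ unchanged. Hence the induced permutations are uniform, mutually independent, and independent of $\mathcal E_T$. This gives the first claim. It also gives $\Pr(K_F=T)=(D_{t,k}/t!)^n\Pr(\mathcal E_T)$, which implies (7). □

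In Lemmas 4–6, $z\in\mathbb R$ is fixed, $n\to\infty$, and
$$m=m_n+(z+o(1))\sigma_n.\tag{8}$$
We write $(t)_k=t(t-1)\cdots(t-k+1)$. Identity (7) with $k=1,2$ determines the size of the core.

**Lemma 4.** *Under (8), $(\tau-t_n)/\sigma_n\to z$ in probability.*

**Proof.** We first show that $\mathcal G=\{\tau\ge m-30n\}$ has probability at least $1-2^{-n}$ for large $n$. The core is obtained from $M$ by repeatedly deleting a point that is the last remaining point of some cycle. If $\mathcal G$ fails, the first $b=30n$ deleted points therefore contain at least $b$ whole cycles.

Fix a set of $b$ points. Generate each permutation by inserting the points one at a time, with these $b$ points last. The $j$th point opens a new cycle with probability $1/j$, independently of the others, and is otherwise inserted after a uniformly chosen earlier point. A cycle inside the fixed set must be opened by one of the last $b$ points. For large $n$, each of these $nb$ openings has probability at most $2/m$. Thus
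$$\Pr(\mathcal G^c)\le\binom mb\binom{nb}b\Big(\frac2m\Big)^b\le\Big(\frac{2e^2n}b\Big)^b\le2^{-n}.$$

Next fix $F$ with $|F|=k\in\{0,1,2\}$, and sum (7) over all $T\supseteq F$ with $|T|\ge m-30n$. By symmetry, $\Pr(F\subseteq K\mid\tau)=(\tau)_k/(m)_k$. Since $K\subseteq K_F$,
$$\mathbb E\Big[1_{\mathcal G}\frac{(\tau)_k}{(m)_k}\Big(\frac{D_{\tau,k}}{D_\tau}\Big)^n\Big]=\Pr(|K_F|\ge m-30n)\in[1-2^{-n},1].\tag{9}$$
We have $D_{t,1}=D_t+D_{t-1}$ and $D_{t,2}=D_t+2D_{t-1}+D_{t-2}$, so $D_{t,k}/D_t=e^{k/t}(1+O(t^{-2}))$. On $\mathcal G$ we also have
$$\frac{(\tau)_2}{(m)_2}=\frac{\tau^2}{m^2}\Big(1-\frac{m-\tau}{\tau(m-1)}\Big)=\frac{\tau^2}{m^2}\big(1+O(n/m^2)\big).$$
With $h(t)=te^{n/t}$, equation (9) therefore gives
$$\mathbb E\big[1_{\mathcal G}(h(\tau)/m)^k\big]=1+O(n/m^2),\qquad k=0,1,2.$$
Hence $\mathbb E[1_{\mathcal G}(h(\tau)-m)^2]=O(n)=o(\sigma_n^2)$. As $h(t_n)=m_n$, it follows that $(h(\tau)-h(t_n))/\sigma_n\to z$ in probability. On $\mathcal G$, both $\tau$ and $t_n$ are $(1+o(1))n\ln n$, so $h'(t)=e^{n/t}(1-n/t)=1+o(1)$ between them. The claim follows. □

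Let $c_i$ be the number of cycles of $\pi_i$ that meet $K$, and define the *surplus*
$$\Delta=\sum_{i\in S}(c_i-1)-(\tau-1).$$
If $K\ne\emptyset$, the vectors supported on $K$ with total zero form a space of dimension $\tau-1$. Membership in $V(\pi_i)$ imposes $c_i-1$ further equations. Therefore
$$K\neq\emptyset\ \text{ and }\ \Delta<0\quad\Longrightarrow\quad W_n\ne\{0\}.\tag{10}$$

**Lemma 5.** *Under (8), $\Delta/\sigma_n$ converges in distribution to a normal variable with mean $-z$ and variance one.*

**Proof.** We use a standard estimate for the number $c$ of cycles of a uniform derangement of $t$ points (cf. Flajolet & Soria, 1990). The quantity $(D_t/t!)\,\mathbb Ex^c$ is the coefficient of $y^t$ in $e^{-xy}(1-y)^{-x}$. It equals $\sum_{j\le t}(-x)^ja_{t-j}/j!$, where
$$a_t=\frac{\Gamma(t+x)}{\Gamma(x)\,t!}=\frac{t^{x-1}}{\Gamma(x)}\big(1+O(1/t)\big)$$
uniformly for complex $x$ with $|x-1|\le1/2$. For $j\le t/2$ we have $a_{t-j}/a_t=1+O(j/t)$, and the remaining terms are negligible. Thus
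$$\mathbb Ex^c=\frac{e^{1-x}t^{x-1}}{\Gamma(x)}\big(1+O(1/t)\big).\tag{11}$$

By Lemma 4 it suffices to condition on $K=T$ with $t=|T|=t_n+(z+o(1))\sigma_n$. By Lemma 3 the $c_i$ are then independent copies of $c$. Fix $\theta\in\mathbb R$, put $x=e^{\mathrm i\theta/\sigma_n}$ in (11), and use $\Gamma'(1)=-\gamma$. This gives
$$\mathbb E\big[e^{\mathrm i\theta\Delta/\sigma_n}\mid K=T\big]=\exp\Big(\mathrm i\theta\,\frac{n(\ln t+\gamma-2)-t}{\sigma_n}-\frac{\theta^2}2+o(1)\Big).$$
The function $n(\ln t+\gamma-2)-t$ vanishes at $t_n$ by Definition 3, and its derivative is $-1+o(1)$ in the range considered. So the exponent tends to $-\mathrm i\theta z-\theta^2/2$. □

The next lemma is an approximate converse of (10).

**Lemma 6.** *Under (8), $\Pr(W_n\ne\{0\},\ \Delta\ge n^{1/3})\to0$.*

**Proof.** Call a non-empty $R\subseteq M$ *even* for a permutation if it meets each of its cycles in an even number of points. If $W_n\ne\{0\}$, it contains an integer vector whose entries have greatest common divisor one. The positions of the odd entries form a set $R\subseteq K$ that is even for all $\pi_i$.

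A uniform permutation induces a uniform permutation on a fixed set $R$. In the latter, the length of the cycle through a given point is uniform on $\{1,\dots,|R|\}$. Hence
$$\Pr(R\text{ is even for all }\pi_i)\le2^{-n}.\tag{12}$$
The sets with $|R|\le m^{2/3}$ thus contribute at most $(m+1)^{m^{2/3}}2^{-n}\to0$.

For the larger sets, condition on $K=T$. By Lemma 4 we may assume $t=|T|=(1+o(1))n\ln n$. For $R\subseteq T$ of even size $s\ge t^{2/3}$ and a uniform derangement of $T$ with $c$ cycles, put
$$g_s=\mathbb E\big[2^{c-1}1_{\{R\text{ is even}\}}\big].$$
We have $1_{\{\Delta\ge n^{1/3}\}}\le2^{\Delta-n^{1/3}}$. By Lemma 3, the conditional probability that $\Delta\ge n^{1/3}$ and some such $R$ is even for all $\pi_i$ is therefore at most
$$2^{1-n^{1/3}}\sum_{\substack{t^{2/3}\le s\le t\\ s\text{ even}}}2^{-t}\binom ts g_s^{\,n}.\tag{13}$$
It remains to show that the summands are uniformly bounded.

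Let $x$ mark the points of $R$ and $y$ the other points. Cycles of length at least two with an even number of points of $R$ have exponential generating function $-\frac12\ln((1-y)^2-x^2)-y$. Permutations made of such cycles, with weight two per cycle, have generating function $e^{-2y}/((1-y)^2-x^2)$. Its coefficient of $x^s$ is $e^{-2y}(1-y)^{-s-2}$. Extracting the coefficient of $y^{t-s}$ and multiplying by $s!\,(t-s)!$ gives
$$2D_tg_s=\frac{(t+1)!}{s+1}\sum_{j=0}^{t-s}\frac{(-2)^j}{j!}\,\frac{(t-s)_j}{(t+1)_j}.\tag{14}$$

Let $\alpha=(s+1)/(t+1)$. The last ratio in (14), read as zero for $j>t-s$, differs from $(1-\alpha)^j$ by at most $j^2/t$. Indeed, the difference is at most the probability of a repetition in $j$ independent draws from $t+1$ objects. So the sum in (14) is $e^{-2(1-\alpha)}+O(1/t)$, and uniformly in $s$,
$$g_s=\frac{e^{2\alpha-1}}{2\alpha}\big(1+O(1/t)\big).$$

Put $\delta=2s/t-1$. Since $1+\delta\le2\alpha\le1+\delta+2/t$, we obtain
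$$\ln g_s\le\delta-\ln(1+\delta)+O(1/t).$$
For $\delta\ge0$ we have $\delta-\ln(1+\delta)\le\delta^2/2$. For $\delta<0$ the power series gives $\delta-\ln(1+\delta)\le\delta^2(\frac12-\ln(1+\delta))$. As $1+\delta\ge2t^{-1/3}$, both bounds are at most $\frac13\delta^2\ln t$ for large $t$. Hoeffding's inequality gives $2^{-t}\binom ts\le e^{-t\delta^2/2}$, and so
$$2^{-t}\binom tsg_s^{\,n}\le\exp\Big(\delta^2\Big(\frac{n\ln t}3-\frac t2\Big)+O(n/t)\Big)=O(1),$$
because $n\ln t=(1+o(1))t$. Hence (13) is $O(t\,2^{-n^{1/3}})$, which tends to zero. □

We can now prove the main result.

**Theorem 2.** *For alternatives with independent continuous attributes,*
$$\lim_{n\to\infty}\ \sup_{m\ge2}\ \Big|\,p(m,n)-\Phi\Big(\frac{m_n-m}{\sqrt{n\ln n}}\Big)\Big|=0.\tag{15}$$

**Proof.** Assume (8). By Lemma 4, (10) and Lemma 6,
$$\Pr(\Delta\ge n^{1/3})-o(1)\le r(m,n)\le\Pr(\Delta\ge0)+o(1).$$
Since $n^{1/3}=o(\sigma_n)$, Lemma 5 gives $r(m,n)\to\Phi(-z)$. By (6), condition (8) also holds with $n-1$ in place of $n$, so $r(m,n-1)\to\Phi(-z)$. Theorem 1 now gives $p(m,n)\to\Phi(-z)$.

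Subsets of inert sets are inert, so $p(m,n)$ is non-increasing in $m$. The limit $\Phi(-z)$ is continuous and decreases from one to zero. The convergence is therefore uniform. □

The first consequence concerns the quantity simulated by Meyer and Pirlot (2012). We keep the same random model in all three corollaries.

**Corollary 1.** *Let $f(M)$ be the share of the $m!$ strict rankings of $M$ that are represented by a value function. Then $\mathbb Ef(M)=p(m,n+1)$. Moreover, for every $\varepsilon>0$,*
$$\lim_{n\to\infty}\ \sup_m\ \Pr\big(\varepsilon\le f(M)<1\big)=0.$$

**Proof.** Draw a uniform ranking, and add an attribute $n+1$ that orders $M$ in the reverse way. If the ranking is represented by $u$, a small perturbation makes all the $u_i$ strictly increasing. Setting $u_{n+1}(A_{n+1})=-u(A)$ then gives Lemma 1(d) for the $n+1$ attributes. Conversely, (d) for these attributes makes $\sum_{i\le n}u_i$ represent the ranking. This proves the identity.

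By Lemma 1(c), $\Pr(f(M)=1)=p(m,n)$. Hence
$$\varepsilon\Pr(\varepsilon\le f(M)<1)\le p(m,n+1)-p(m,n).$$
The right side tends to zero uniformly by (6) and (15). □

For sorting into two classes, call $G\subseteq M$ *separable* if some value function is positive on $G$ and negative on $M\setminus G$. We set $p(0,n)=p(1,n)=1$.

**Corollary 2.** *The expected share of subsets of $M$ that are separable is $2^{-m}\sum_j\binom mjp(j,n)$. As $n\to\infty$ it equals, uniformly in $m$,*
$$\Phi\Big(\frac{2m_n-m}{\sqrt{6n\ln n}}\Big)+o(1).$$

**Proof.** An open convex set $O\subseteq\mathbb R^M$ meets as many open orthants as there are sets $J\subseteq M$ on which some point of $O$ vanishes (cf. Lawrence, 1983). This follows by induction on the number of coordinate hyperplanes used to cut $O$. Adding the hyperplane $x_A=0$ creates one new cell for each cell of $O\cap\{x_A=0\}$.

Take for $O$ the interior of $\mathscr U$, which is non-empty because there are no ties. The open orthants that meet $O$ correspond to the separable sets. The projection of $O$ to $\mathbb R^J$ is the interior of the cone of value functions on $J$. It contains zero exactly when that cone is $\mathbb R^J$, that is, when $J$ is inert. Taking expectations proves the formula.

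For $m=2m_n+(z+o(1))\sqrt6\,\sigma_n$, Theorem 2 and the central limit theorem for the binomial distribution give the limit
$$\mathbb E\,\Phi\big(-z\sqrt{3/2}-N/\sqrt2\big)=\Phi(-z),$$
where $N$ is standard normal. Monotonicity in $m$ again gives uniformity. □

Finally, the inferences that appear at the threshold cannot be obtained from a few statements.

**Corollary 3.** *The probability that some set of at most $k$ statements permits a proper inference is at most $2m^{2k+2}2^{-n}$. In particular, if $m$ is bounded by a polynomial in $n$, then with probability tending to one every proper inference needs more than $n/(3\log_2m)$ statements.*

**Proof.** Such an inference involves at most $s=\min\{m,2k+2\}$ alternatives. Value functions on a subset extend to $M$, so some subset of size $s$ is not inert. Bound (12) holds for all $m$ and $n$, and a set of $s$ points has $2^{s-1}$ subsets of even size. By (5),
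$$1-p(s,n)\le1-r(s,n-1)\le2^{s-1}2^{-(n-1)}.$$
The probability is thus at most $\binom ms2^{s-n}\le2m^s2^{-n}$. □

## 4. Discussion

A general additive value model has $n(m-1)$ free increments, far more than there are alternatives. With independent attributes, Theorem 2 shows that monotonicity leaves each attribute only about $\ln m$ effective degrees of freedom, one for each cycle of a random permutation. Corollary 2 says the same for sorting: the capacity $2m_n$ replaces the capacity $2n$ of linear threshold rules (Cover, 1965).

Below the transition window, with high probability, the linear programs of Robust Ordinal Regression return exactly the reflexive and transitive closure of the statements, and no ranking can refute additivity. Above it, with high probability, almost every ranking refutes additivity, and every DM holds preferences that permit a proper inference. For polynomially many alternatives, Corollary 3 shows that rules examining one statement, or any bounded number of them, typically find no proper inference.

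The leading order $n\ln n$ is what the general position theory suggests. Apply Theorem 2.1 and Remark 2.4 of Kabluchko et al. (2017) to the $n$ bridges whose steps are the centred unit vectors of $\mathbb R^M$, taken in the orders of the attributes. This gives
$$p(m,n)\le2\Pr\big(Z-n\in\{m,m+2,\dots\}\big),$$
where $Z$ is the total number of cycles. It gives no lower bound. Its transition is centred where $m$ equals the mean of $Z-n$, which is $n(\ln m+\gamma-1)+O(1)$. By Definition 3,
$$n(\ln m_n+\gamma-1)-m_n=n\big(w_n+1+1/w_n-w_ne^{1/w_n}\big)\sim\frac n{2\ln n}.$$
The true threshold is therefore lower by about $n/(2\ln n)$, which is much larger than $\sigma_n$. The shift comes from redundant equations, mainly points fixed by two permutations.

Theorem 2 also has a reading in social choice. Carroll (2010) showed that a lottery is ex-ante efficient exactly when its support maximizes total welfare for some utility representations of the voters' preferences. By Lemma 1(d), $p(m,n)$ is then the probability that all lotteries over $m$ outcomes are ex-ante efficient for $n$ voters with independent uniform rankings.

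Our results have three limits. They locate the first proper inference and do not say what share of pairs can be inferred. Theorem 2 is asymptotic and comes without a rate, so small problems should be assessed with Theorem 1. Finally, the probabilistic results use independent attributes without ties. We leave correlated attributes and discrete scales open.
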